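\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Nc}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title[Symmetrization with $\beta$-mixing data]{Symmetrization of empirical processes and two-sample $U$-statistics with $\beta$-mixing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
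We prove a symmetrization inequality for random variables whose $\beta$-mixing coefficients are bounded by a function of polynomial type. Their centered empirical measure is dominated, in the convex order, by a Poisson sum of i.i.d.\ weighted observations with random signs. The weights depend neither on the class of functions nor on the norm. For strictly stationary sequences with $\beta(k)\le k^{-a}$, $a>0$, and for every countable uniformly bounded class, we deduce the exact worst-case order of the expected supremum of the empirical process, and of the degenerate part of the sequential two-sample $U$-process. These orders are Rademacher averages with weights $(n/i)^{1/(1+a)}$, plus an explicit boundary term in the two-sample case. For $a>1$ they coincide with the worst-case orders for i.i.d.\ data.
\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is concerned with the size of the two-sample sums $\sum_{i\le \ell}\sum_{\ell<j\le n}h(X_i,X_j)$ of a dependent sequence, uniformly in the split point $\ell$ and in the kernel $h$. The Wilcoxon and Hodges--Lehmann change-point tests are built on such sums \cite{DFGW,DFW}. Dehling, Giraudo and Sharipov \cite{DGS} took the kernels $h_s=\ind\{g\le s\}$ and proved that
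\begin{equation}\label{eq:en}
e_n(s,t)=\frac1{n^{3/2}}\sum_{i=1}^{[nt]}\sum_{j=[nt]+1}^n\big(\ind\{g(X_i,X_j)\le s\}-\PP\{g(X_i,X_j)\le s\}\big)
\end{equation}
has a Gaussian limit on $[-R,R]\times[0,1]$. They assume bounded conditional densities, $\sum_kk\beta(k)<\infty$, and $\sum_kk^p\alpha(k)<\infty$ for some $p>2$. Their starting point is Hoeffding's decomposition with respect to the marginal law $P$. It leaves two objects to be controlled: an ordinary empirical process, and the two-sample sums of the degenerate kernel
\[
h_3(x,y)=h(x,y)-\int h(x,y')P(dy')-\int h(x',y)P(dx')+\iint h\,dP\,dP .
\]

For independent data, both objects are understood for all classes at once. Symmetrization and decoupling compare them with a Rademacher average and a Rademacher chaos, and the geometry of the class enters only afterwards \cite{GZ,LT,dlPG}. For martingales, the corresponding role is played by the sequential Rademacher averages of Rakhlin, Sridharan and Tewari \cite{RST}.

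For mixing data, the usual substitute is to make blocks of one length $m$ independent and then to symmetrize; see Yu \cite{Yu} and Mohri and Rostamizadeh \cite{MR}. This reduces the sample size to $n/m$ and adds an error $n\beta(m)$. If $\beta(k)=k^{-a}$ and the Rademacher averages grow like $\sqrt n$, the resulting bound is $n^{(a+1)/(2a+1)}$, which is never of order $\sqrt n$. Sharper results use the structure of the class. Arcones and Yu \cite{AY} treat empirical and $U$-processes over Vapnik--Chervonenkis (VC) classes. Doukhan, Massart and Rio \cite{DMR95} and Deb and Mukherjee \cite{DebM} use bracketing, Rio \cite{Rio98} uses uniform entropy, and Dedecker and Merlev\`ede \cite{DeMe} use smoothness of the norm. For $U$-statistics with a single kernel, see the recent work of Giraudo \cite{Gir}.

Here we show that the dependence can be removed before any class is chosen. Its only trace is a random weight attached to each observation. The comparison is accurate enough to determine, up to constants, the worst-case size of both parts of Hoeffding's decomposition, for every countable uniformly bounded class and every power rate of mixing.

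The data take values in a Polish space $\X$. For random elements $\xi$ and $\zeta$, let $\beta(\xi,\zeta)=\sup_A|\PP_{(\xi,\zeta)}(A)-\PP_\xi\otimes\PP_\zeta(A)|$. The mixing coefficients of a finite or infinite sequence are
\[
\beta(k)=\sup_\ell\beta\big((X_i)_{i\le \ell},(X_i)_{i\ge \ell+k}\big),\qquad k\ge1 .
\]
The letters $\eps_i,\eps_i'$ denote independent uniform signs, independent of everything else.

\subsection{The symmetrization inequality and the exact orders}

Let $q\ge1$. We call $b\colon(0,\infty)\to(0,\infty)$ \emph{$q$-regular} if $b(1)\ge1$ and
\[
\lambda^{-q}\le b(\lambda x)/b(x)\le\lambda^{-1/q}\qquad(x>0,\ \lambda\ge1).
\]
An example is $b(x)=Kx^{-a}$ with $K\ge1$, $a>0$ and $q=\max(a,1/a)$. We write $\bar b=\min(b,1)$. The first theorem does not require stationarity.

\begin{Theorem}\label{thm:sym}
Let $X_1,\dots,X_n$ satisfy $\beta(k)\le b(k)$ for all $k\ge1$, where $b$ is $q$-regular. Let $\bar P$ be the average of their laws. There exists a random pair $(W,Y)$, with $W\ge0$ bounded and $Y$ of law $\bar P$, which has the following properties.
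\begin{enumerate}
\item For all $x>0$, $\kappa\in(0,1]$ and Borel sets $B\subset\X$,
\begin{equation}\label{eq:tail}
\PP\{W>x,\ Y\in B\}\le C(q,\kappa)\,x^{-1}\,\bar b(x)^{\kappa}\,\bar P(B)^{1-\kappa}.
\end{equation}
In particular, $\PP\{W>x\}\le C(q)\,b(x)/x$.
\item Let $(W_c,Y_c)_{c\ge1}$ be independent copies of $(W,Y)$, and let $N$ be an independent Poisson variable with mean $n$. For every separable Banach space $\B$, every $\bar P$-integrable $f\colon\X\to\B$ and every continuous convex $\Phi\colon\B\to\R$,
\begin{equation}\label{eq:sym}
\E\,\Phi\Big(\sum_{i=1}^n\big(f(X_i)-\E f(X_i)\big)\Big)\le\E\,\Phi\Big(\sum_{c=1}^N\eps_cW_cf(Y_c)\Big).
\end{equation}
\end{enumerate}
\end{Theorem}

Applying the theorem to $(i,X_i)$ allows $f$ to depend on $i$, so maxima of partial sums are covered. The weight may depend on $Y$. Its tail bound is polynomial, and we do not claim exponential tails when the mixing rate is exponential.

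\begin{Remark}
Let $\psi\ge0$ be measurable, and let $Q_\psi$ be the inverse of the tail function of $\psi(Y)$. For $p\ge2$,
\[
\E[W^p\psi(Y)]\le C(q)\,p\int_0^\infty x^{p-2}\int_0^{\bar b(x)}Q_\psi(u)\,du\,dx .
\]
This is the mixing-quantile functional of the scalar theory \cite{DMR94,Rio17}. By integration over level sets, it suffices to take $\psi=\ind_B$ with $\bar P(B)>0$. Define $x_0$ by $b(x_0)=\bar P(B)$. Use \eqref{eq:tail} with $\kappa=1$ for $x\ge x_0$. For $x<x_0$ use $\kappa=1/(2q)$, which gives the bound $Cx^{-1}(x_0/x)^{1/2}\bar P(B)$. Then integrate against $px^{p-1}dx$.
\end{Remark}

Now let $\F$ be a countable uniformly bounded class of measurable functions on $\X$, and let $\Hc$ be such a class on $\X^2$. No entropy, continuity or symmetry assumption is made. Put
\[
\square h(x,x';y,y')=h(x,y)-h(x',y)-h(x,y')+h(x',y'),\qquad\omega(\Hc)=\sup_{h\in\Hc}\|\square h\|_\infty .
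\]
For finite real sequences $\lambda,\lambda'$, define
\begin{align*}
\Nc_\F(\lambda)&=\sup_{x_i,x_i'}\E\sup_{f\in\F}\Big|\sum_i\eps_i\lambda_i\big(f(x_i)-f(x_i')\big)\Big|,\\
\Nc_\Hc(\lambda,\lambda')&=\sup_{x_i,x_i',y_j,y_j'}\E\sup_{h\in\Hc}\Big|\sum_{i,j}\eps_i\eps_j'\lambda_i\lambda_j'\,\square h(x_i,x_i';y_j,y_j')\Big|.
\end{align*}
For $a>0$, let $\mathcal M_a$ be the set of strictly stationary $\X$-valued sequences such that $\beta(k)\le k^{-a}$ for all $k\ge1$. The quantities to be determined are
\begin{align*}
D_n(\F,a)&=\sup_{X\in\mathcal M_a}\E\sup_{f\in\F}\Big|\sum_{i=1}^n\big(f(X_i)-\E f(X_i)\big)\Big|,\\
D_n'(\Hc,a)&=\sup_{X\in\mathcal M_a}\E\max_{1\le \ell<n}\sup_{h\in\Hc}\Big|\sum_{i=1}^\ell\sum_{j=\ell+1}^nh_3(X_i,X_j)\Big|.
\end{align*}
They are governed by the weights
\[
w_n=(w_{n,i})_{1\le i\le n},\qquad w_{n,i}=(n/i)^{1/(1+a)} .
\]
We write $A\asymp_aA'$ if $A/C\le A'\le CA$ for a constant $C$ depending only on $a$.

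\begin{Theorem}\label{thm:lin}
For all $a>0$ and $n\ge1$, \ $D_n(\F,a)\asymp_a\Nc_\F(w_n)$.
\end{Theorem}

\begin{Theorem}\label{thm:deg}
For all $a>0$ and $n\ge2$,
\[
D_n'(\Hc,a)\asymp_a\Nc_\Hc(w_n,w_n)+n^{2-a}\,\omega(\Hc).
\]
\end{Theorem}

The last term comes from one long stretch of dependent data lying across the split point. For $a\ge1$ it is dominated by the first term.

\subsection{Application}

We write $D_n(\F,\infty)$ and $D_n'(\Hc,\infty)$ for the suprema over i.i.d.\ sequences. Above the exponent $1$, dependence costs only a constant factor in the worst case, whatever the class.

\begin{Corollary}\label{cor:iid}
If $a>1$ and $n\ge2$, then $D_n(\F,a)\asymp_aD_n(\F,\infty)$ and $D_n'(\Hc,a)\asymp_aD_n'(\Hc,\infty)$.
\end{Corollary}

The next corollary shows that the condition $a>1$ is needed.

\begin{Corollary}\label{cor:vc}
Let $\F$ consist of the indicators of a countable class of Borel sets with VC dimension $V$, where $2\le V\le n$. Then
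\[
D_n(\F,a)\asymp_a\begin{cases}\sqrt{nV}&\text{if }a>1,\\ \sqrt{nV\log(en/V)}&\text{if }a=1,\\ n^{1/(1+a)}V^{a/(1+a)}&\text{if }a<1.\end{cases}
\]
\end{Corollary}

For the second moment of the weight, no assumption on the mixing coefficients is needed. Let $\Lambda_n=1+\sum_{k=1}^{n-1}\beta(k)$.

\begin{Corollary}\label{cor:L2}
For arbitrary $X_1,\dots,X_n$, assertion (2) of Theorem~\ref{thm:sym} holds with a pair $(W,Y)$ such that $Y$ has law $\bar P$ and $\E W^2\le C\Lambda_n$. The constant $C$ is absolute.
\end{Corollary}

For $\Phi(x)=x^2$ on $\R$, this gives a variance inequality of the type proved by Viennet \cite{Vie}. Finally, we return to \eqref{eq:en}. Let
\[
R_n(s,t)=\frac1{n^{3/2}}\sum_{i=1}^{[nt]}\sum_{j=[nt]+1}^n\big((h_s)_3(X_i,X_j)-\E(h_s)_3(X_i,X_j)\big)
\]
be its degenerate part, as defined in \cite{DGS}.

\begin{Corollary}\label{cor:en}
There is an absolute constant $C$ such that, for every strictly stationary sequence and every measurable $g\colon\X^2\to\R$,
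\[
\E\sup_{s\in\R,\,0\le t\le1}|e_n(s,t)|\le C\sqrt{\Lambda_n},\qquad
\E\sup_{s\in\R,\,0\le t\le1}|R_n(s,t)|\le C\frac{\Lambda_n}{\sqrt n}.
\]
\end{Corollary}

Thus $\sum_k\beta(k)<\infty$ alone gives the i.i.d.\ rate $n^{-1/2}$ for $R_n$, on the whole real line and without densities.

\section{Proof}

The proof of Theorem~\ref{thm:sym} has four steps.
\begin{enumerate}
\item We show that changing a centered vector on an event of probability $p$ costs, in the convex order, a factor $1+p$ and one \emph{independent} jump.
\item We build the sequence from independent blocks by gluing them along a dyadic tree.
\item We sort the gluing corrections into families in which these factors have a bounded product. This gives a dominating Poisson sum.
\item We estimate the intensity of that sum.
\end{enumerate}
The gluing uses the maximal coupling of Goldstein and Berbee, which Rio \cite{Rio98} applied to empirical processes. Dyadic induction is a classical tool for moments of dependent sums; see for instance \cite{PU}. Theorems~\ref{thm:lin} and \ref{thm:deg} are then proved together, the upper bounds first.

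\subsection{Proof of Theorem~\ref{thm:sym}}

We fix $\B$ and $f$. None of the couplings and intensities below depends on them.

\subsubsection{Convex order}

For integrable centered random vectors, write $U\preceq V$ if $\E\Phi(U)\le\E\Phi(V)$ for all continuous convex $\Phi$. After subtracting a supporting affine function, we may always assume $\Phi\ge0=\Phi(0)$. Then $\Phi(\lambda x)\ge\lambda\Phi(x)$ for $\lambda\ge1$. We use the following facts without further mention:
\begin{itemize}
\item $U\preceq\lambda U$ for $\lambda\ge1$;
\item $\E[U\mid\mathcal G]\preceq U$ for any $\sigma$-algebra $\mathcal G$;
\item the order is preserved by scalar multiples and by sums of independent vectors.
\end{itemize}

\begin{Lemma}\label{lem:rare}
Let $U,V$ be centered and equal outside an event $A$ of probability $p$. Let $(V1_A)'$ be a copy of $V\ind_A$, independent of $U$. Then
\[
V\preceq(1+p)U+4\eps(V1_A)'.
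\]
\end{Lemma}

\begin{proof}
Let $(V',A')$ be a copy of $(V,A)$, independent of $U$, and let $\eta=(\eps+\eps')/2$. By convexity,
\[
\E\Phi\big((1+p)U+4\eps V'\ind_{A'}\big)\ge\E\Phi\big((1+p)U+4\eta V'\ind_{A'}\big).
\]
We split the last expectation. The event $\{\eta\ind_{A'}=0\}$ contributes
\[
(1-p/2)\,\E\Phi((1+p)U)\ge(1-p/2)(1+p)\,\E\Phi(U)\ge\E\Phi(U).
\]
By Jensen's inequality in $U$, the event $A'\cap\{\eta=1\}$ contributes at least $\frac14\E[\Phi(4V)\ind_A]\ge\E[\Phi(V)\ind_A]$. The remaining event contributes a nonnegative amount. Finally, $\E\Phi(V)\le\E\Phi(U)+\E[\Phi(V)\ind_A]$.
\end{proof}

For a finite measure $\nu$ on $(0,\infty)\times\X$, put $Z(\nu)=\sum_c\eps_cz_cf(y_c)$, where $(z_c,y_c)$ are the points of a Poisson process with intensity $\nu$. Adding independent sums of this form amounts to adding their intensities.

\begin{Lemma}\label{lem:poisson}
Let $\mu=\sum_r\delta_{x_r}$ be a random counting measure with bounded total mass $|\mu|$ and with $\E\int\|f\|\,d\mu<\infty$. Let $V=\sum_r\pm f(x_r)$, with arbitrary random signs. Then $\eps V\preceq2Z(\nu)$, where
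\[
\nu=\E\big[\ind\{\mu\ne0\}\,\delta_{|\mu|}\otimes\mu/|\mu|\big].
\]
\end{Lemma}

\begin{proof}
Choose one of the terms of $V$ uniformly at random and multiply it by $\eps|\mu|$. Call the result $\zeta$, with $\zeta=0$ if $\mu=0$. Then $\eps V$ is a conditional expectation of $\zeta$. Moreover, $Z(\nu)$ has the law of a sum of a Poisson$(1)$ number of independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$. The conditional expectation of this sum given $\zeta_1$ is $(1-e^{-1})\zeta_1$, and $2(1-e^{-1})\ge1$.
\end{proof}

\subsubsection{Dyadic coupling}

Let $m$ be the smallest positive integer with $b(m)\le1$. Regularity gives $b(m)\ge2^{-q}$. Put $m_k=m2^k$, $p_0=1$, and $p_k=b(m_{k-1})$ for $k\ge1$. Then
\begin{equation}\label{eq:pk}
p_k\le2^{-(k-1)/q},\qquad p_k\le2^qp_{k+1}=2^q\,\bar b(m_k)\qquad(k\ge0).
\end{equation}
Let $L\ge0$ be the smallest integer with $m2^L\ge n$. We extend the sequence to length $m2^L$ by a constant dummy value $\partial\notin\X$, with $f(\partial)=0$. Poisson points located at $\partial$ contribute nothing and are discarded. Cut the extended sequence into blocks $\xi_0,\dots,\xi_{2^L-1}$ of length $m$, and let $\hat f(\xi)$ be the sum of $f$ over the entries of a block $\xi$.

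A \emph{node of height $l$} is a dyadic interval $v\subset\{0,\dots,2^L-1\}$ with $2^l$ elements. If $l\ge1$, we denote its left and right halves by $v^-$ and $v^+$, and the first element of $v^+$ by $c_v$. We partition $v^+$ into the integer intervals
\[
J_{v,0}=\{c_v\},\qquad J_{v,k}=[c_v+2^{k-1},c_v+2^k),\quad1\le k<l .
\]
For fixed $k$, the intervals $J_{v,k}$ of all nodes of height greater than $k$ are pairwise disjoint, because the corresponding $c_v$ are distinct multiples of $2^k$.

Attach an independent uniform random variable to every node. By induction on the height, we construct $\xi^v=(\xi^v_t)_{t\in v}$ with the law of $(\xi_t)_{t\in v}$, as a function of the variables attached to the nodes contained in $v$. There is nothing to couple at height $0$. At a higher node, $\xi^{v^-}$ and $\xi^{v^+}$ are independent. They therefore have the joint law of the pair $(\xi,\zeta^*)$ of Theorem~\ref{thm:coupling}, applied to the two halves of $(\xi_t)_{t\in v}$. Use the variable attached to $v$ to draw $\zeta$ from its conditional law given $(\xi,\zeta^*)$, and put $\xi^v=(\xi^{v^-},\zeta)$. Define
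\[
\Delta_{v,k}=\sum_{t\in J_{v,k}}\big(\hat f(\xi_t^v)-\hat f(\xi_t^{v^+})\big),\qquad
A_{v,k}=\{\xi_t^v\ne\xi_t^{v^+}\text{ for some }t\in J_{v,k}\}.
\]
The vector $\Delta_{v,k}$ is centered and vanishes outside $A_{v,k}$. By the coupling, $\PP(A_{v,k})\le p_k$.

Telescoping from the root shows that $\sum_i(f(X_i)-\E f(X_i))$ has the law of $\Sigma_0+\dots+\Sigma_L$, where
\[
\Sigma_0=\sum_t\big(\hat f(\xi_t^{\{t\}})-\E\hat f(\xi_t)\big),\qquad
\Sigma_j=\sum_{k=0}^{L-j}\ \sum_{v\text{ of height }k+j}\Delta_{v,k}\quad(j\ge1).
\]
Thus $\Sigma_j$ collects the corrections which occupy a proportion of order $2^{-j}$ of their node.

\subsubsection{Domination by a Poisson sum}

The terms of $\Sigma_0$ are independent. Classical symmetrization and Lemma~\ref{lem:poisson} give
\[
\Sigma_0\preceq2\sum_t\eps_t\hat f(\xi_t^{\{t\}})\preceq4Z(\nu_0),\qquad\nu_0=\delta_m\otimes\frac nm\bar P .
\]

Now fix $j\ge1$. We say that a node of height $k+j$, $k\ge0$, has \emph{rank} $k$, and we abbreviate $\Delta_v=\Delta_{v,k}$ and $A_v=A_{v,k}$. Sums over nodes are over those of height at least $j$. Let $S_v=\sum_{u\subset v}\Delta_u$. Then $S_v=S_{v^-}+S_{v^+}$ outside $A_v$. The two summands are independent and centered, and they vanish if $v$ has rank $0$. For $v$ of rank $k$, Lemma~\ref{lem:rare} gives
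\[
S_v\preceq(1+p_k)(S_{v^-}+S_{v^+})+4\eps_v(S_v1_{A_v})'.
\]
By induction on the rank,
\begin{equation}\label{eq:tree}
\Sigma_j\preceq4\Pi\sum_v\eps_v(S_v1_{A_v})',\qquad\Pi=\prod_{k\ge0}(1+p_k)\le C(q),
\end{equation}
where all the terms on the right are independent.

Let $\mu_u$ be the counting measure of all the entries of the blocks which occur in $\Delta_u$. If $u$ has rank $k$, then $m_k\le|\mu_u|\le2m_k$. The vector $S_v$ is a signed sum of the values of $f$ at the points of
\[
\tilde\mu_v=\sum_{u\subset v}\ind_{A_u}\mu_u ,
\]
and $|\tilde\mu_v|\ge m_k$ on $A_v$ if $v$ has rank $k$. By \eqref{eq:tree} and Lemma~\ref{lem:poisson},
\[
\Sigma_j\preceq8\Pi\,Z(\nu_j),\qquad\nu_j=\sum_v\E\big[\ind_{A_v}\,\delta_{|\tilde\mu_v|}\otimes\tilde\mu_v/|\tilde\mu_v|\big].
\]

Put $\theta_j=1/((j+1)(j+2))$, so that $\sum_{j=0}^L\theta_j\le1$. Let $\nu$ be the sum, over $0\le j\le L$, of the images of $\nu_j$ under $(z,y)\mapsto(8\Pi z/\theta_j,y)$. Then $\Sigma_j/\theta_j\preceq Z(\nu)$ for every $j$. Hence, for convex $\Phi\ge0=\Phi(0)$,
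\begin{equation}\label{eq:dom}
\E\Phi\Big(\sum_j\Sigma_j\Big)\le\sum_j\theta_j\,\E\Phi(\Sigma_j/\theta_j)\le\E\Phi(Z(\nu)).
\end{equation}

\subsubsection{Estimation of the intensity}

Fix a Borel set $B\subset\X$. By the disjointness of the intervals $J_{u,k}$,
\begin{equation}\label{eq:disj}
\sum_{j\ge1}\ \sum_{u\text{ of rank }k}\E\mu_u(B)\le2n\bar P(B)\qquad\text{for each }k.
\end{equation}
In $\nu_j$, the measure $\mu_u$ of a node of rank $k$ occurs with a total coefficient of at most $\sum_{k'\ge k}1/m_{k'}\le2^{1-k}$. Including $\nu_0$, we obtain
\begin{equation}\label{eq:mass}
\nu\big((0,\infty)\times B\big)\le9n\bar P(B).
\end{equation}

We turn to the tail. Fix $\kappa\in(0,1]$ and $j\ge1$, and let $\rho=1+4q+2/\kappa$. Constants now depend only on $q$ and $\kappa$. A node $v$ of rank $k$ contains $2^i$ nodes $u$ of rank $k-i$, for $0\le i\le k$. Summing over these nodes, put
\[
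F_{v,i}=2^{-i}\sum_u\ind_{A_u},\qquad H_{v,i}=\frac1{2m_k}\sum_u\mu_u(B),\qquad\text{and}\qquad G_v=\sum_{i=0}^kF_{v,i}.
\]
Then
\begin{equation}\label{eq:FGH}
|\tilde\mu_v|\le2m_kG_v,\qquad
\tilde\mu_v(B)\le2m_k\sum_{i=0}^k\min(F_{v,i},H_{v,i})\le2m_k\sum_{i=0}^kF_{v,i}^\kappa H_{v,i}^{1-\kappa}.
\end{equation}

The main point is that $G_v$ remains of order $1$ even on the rare event $A_v$. The $2^i$ events in $F_{v,i}$ are independent, and each has probability at most $p_{k-i}\le2^{qi}p_k$. Since $\rho\ge4q$, Proposition~\ref{prop:real}(1) gives
\[
\|F_{v,i}-\E F_{v,i}\|_\rho\le C2^{-i/2}p_{k-i}^{1/\rho}\le C2^{-i/4}p_k^{1/\rho}.
\]
As $\E F_{v,i}\le p_{k-i}$, it follows that
\[
\|F_{v,i}\ind_{A_v}\|_\rho\le C\,d_{k,i}\,p_k^{1/\rho},\qquad d_{k,i}=p_{k-i}+2^{-i/4}.
\]
By \eqref{eq:pk}, both $\sum_id_{k,i}$ and $\sum_id_{k,i}^\kappa$ are bounded uniformly in $k$. Thus $\|G_v\ind_{A_v}\|_\rho\le Cp_k^{1/\rho}$, and H\"older's inequality gives $\E[\ind_{A_v}G_v^{\rho-1}F_{v,i}]\le Cp_kd_{k,i}$. Since $G_v\ge1$ on $A_v$, we get for every $z>0$
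\begin{equation}\label{eq:G}
\E\big[\ind_{A_v}\ind\{2m_kG_v>z\}F_{v,i}\big]\le Cp_kd_{k,i}\min(1,m_k/z)^{\rho-1}.
\end{equation}

There are $2^{L-k-j}\le2^{1-j}n/m_k$ nodes of rank $k$. By \eqref{eq:disj}, the sum of $\E H_{v,i}$ over these nodes is at most $n\bar P(B)/m_k$. Insert \eqref{eq:FGH} into the definition of $\nu_j$. For each pair $(k,i)$, apply H\"older's inequality jointly to the expectation and to the sum over the nodes of rank $k$. With \eqref{eq:G} and \eqref{eq:pk}, this yields
\[
\nu_j\big((z,\infty)\times B\big)\le C2^{-j\kappa}n\bar P(B)^{1-\kappa}\sum_{k\ge0}\frac{\bar b(m_k)^\kappa}{m_k}\min\Big(1,\frac{m_k}z\Big)^{(\rho-1)\kappa}.
\]
If $m_k\ge z$, the $k$th term is at most $\bar b(z)^\kappa/m_k$. If $m_k<z$, then $\bar b(m_k)\le(z/m_k)^q\bar b(z)$. Since $(\rho-1)\kappa\ge q\kappa+2$, the $k$th term is then at most $\bar b(z)^\kappa m_k/z^2$. Summing the two geometric series gives
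\[
\nu_j\big((z,\infty)\times B\big)\le C2^{-j\kappa}\,n\,z^{-1}\bar b(z)^\kappa\bar P(B)^{1-\kappa}.
\]
This also holds for $j=0$, because $\bar b(z)\ge2^{-q}$ for $z<m$. Take $z=x\theta_j/(8\Pi)$ and note that $\sum_j2^{-j\kappa}\theta_j^{-1-q}<\infty$. We obtain
\begin{equation}\label{eq:nutail}
\nu\big((x,\infty)\times B\big)\le C\,n\,x^{-1}\bar b(x)^\kappa\bar P(B)^{1-\kappa}.
\end{equation}

It remains to normalize. Let $\nu'$ be the image of $\nu/9$ under $(z,y)\mapsto(9z,y)$. Keeping each Poisson point with probability $1/9$ shows that $Z(\nu)$ is a conditional expectation of $Z(\nu')$. By \eqref{eq:mass}, the second marginal $P'$ of $\nu'/n$ satisfies $P'\le\bar P$. Let $(W,Y)$ have the law $\nu'/n+\delta_0\otimes(\bar P-P')$. Then \eqref{eq:dom} gives \eqref{eq:sym}, and \eqref{eq:nutail} gives \eqref{eq:tail}. \qed

\subsection{Proof of Theorems~\ref{thm:lin} and \ref{thm:deg}}

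By monotone convergence we may assume that the classes are finite. We regard them as single functions $f$ and $h$ with values in $\ell^\infty(\F)$ and $\ell^\infty(\Hc)$. Fix $x_0\in\X$, and replace $f$ by $f-f(x_0)$ and $h(x,y)$ by $\square h(x,x_0;y,x_0)$. This changes none of the quantities in the theorems. We write
\[
V_\ell=\sum_{i=1}^\ell\sum_{j=\ell+1}^nh_3(X_i,X_j),\qquad\omega=\omega(\Hc).
\]
Since $h_3$ is an average of values of $\square h$, we have $\|h_3(x,y)\|\le\omega$.

\subsubsection{The weights and the linear part}

Call a \emph{gauge} a seminorm on finite sequences which is invariant under permutations and nondecreasing in the absolute values of the coordinates. By the contraction principle, $\Nc_\F$ is a gauge, and $\Nc_\Hc$ is a gauge in each variable. Every gauge $\Nc$ satisfies
\begin{equation}\label{eq:scale}
\Nc(w_M)\le(M/n)^{1/(1+a)}\Nc(w_n)\ \text{ if }M\le n,\qquad\Nc(w_n)\le25\,\Nc(w_M)\ \text{ if }n\le5M.
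\end{equation}
For the second inequality, cut $w_n$ into at most five consecutive groups of length at most $M$. Each is coordinatewise smaller than $5w_M$. The next lemma rests on a standard estimate for order statistics; compare \cite{MP}.

\begin{Lemma}\label{lem:theta}
Let $W_1,\dots,W_N$ be given by Theorem~\ref{thm:sym} for a sample of size $M$ and $b(x)=x^{-a}$. There is a function $\Theta$ of these variables such that $\|\Theta\|_{1+a/2}\le C(a)$ and $\Nc(W_1,\dots,W_N)\le\Theta\,\Nc(w_M)$ for every gauge $\Nc$.
\end{Lemma}

\begin{proof}
Let $(W_i^*)$ be the decreasing rearrangement, extended by zeros, and let $\Theta_0=\max_{i\le M}W_i^*/w_{M,i}$. The number of weights larger than $xw_{M,i}$ is Poisson with mean at most $Cix^{-1-a}$. Therefore $\PP\{W_i^*>xw_{M,i}\}\le(eCx^{-1-a})^i$, and $\PP\{\Theta_0>x\}\le C'x^{-1-a}$. Cutting $(W_i^*)$ into groups of length $M$ shows that $\Theta=\lceil N/M\rceil\Theta_0$ satisfies the gauge inequality. All moments of $\lceil N/M\rceil$ are bounded uniformly in $M$, so H\"older's inequality gives the moment bound.
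\end{proof}

Inequality \eqref{eq:sym} with $\Phi=\|\cdot\|$ and Lemma~\ref{lem:theta} give $D_n(\F,a)\le C(a)\Nc_\F(w_n)$.

\subsubsection{Upper bound for the degenerate part}

The next two lemmas hold for any strictly stationary sequence. For $\xi,\zeta\in\X^M$, put
\[
\Gamma(\xi,\zeta)=\max_{I,J}\Big\|\sum_{i\in I}\sum_{j\in J}h_3(\xi_i,\zeta_j)\Big\|,
\]
where $I$ and $J$ range over the subintervals of $\{1,\dots,M\}$. For $p\ge1$, let $\gamma_p(M)=\|\Gamma(\xi,\zeta)\|_p$, where $\xi$ and $\zeta$ are independent copies of $(X_1,\dots,X_M)$.

\begin{Lemma}\label{lem:split}
For $p\ge1$,
\[
\E\max_{\ell<n}\|V_\ell\|\le2\sum_M(n/M)^{1/p}\gamma_p(M)+4\omega n\Lambda_n,
\]
where $M$ ranges over the powers of two with $1\le M<n$.
\end{Lemma}

\begin{proof}
Let $v$ be a dyadic interval of length $2M$, and let $\xi$ and $\zeta$ be the data in its two halves. Theorem~\ref{thm:coupling} gives a copy $\zeta^*$ of $\zeta$, independent of $\xi$, which agrees with $\zeta$ except in the first $T\le M$ places, where $\PP\{T\ge k\}\le\beta(k)$. Applied backwards in time, it gives a copy $\xi^*$ of $\xi$, independent of $\zeta$, which agrees with $\xi$ except in the last $T'\le M$ places, with the same tail bound.

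Every rectangle $I\times J$ splits into a rectangle on which $\zeta=\zeta^*$, a rectangle on which $\xi=\xi^*$, and at most $TT'$ further pairs. Hence
\[
\Gamma_v:=\Gamma(\xi,\zeta)\le\Gamma(\xi,\zeta^*)+\Gamma(\xi^*,\zeta)+\omega TT',\qquad
\E[TT']\le\frac{\E T^2+\E T'^2}2\le\sum_{k=1}^M2k\beta(k).
\]

Let $2^{L-1}<n\le2^L$. Assign each pair $i\le\ell<j\le n$ to the smallest dyadic subinterval $v$ of $\{1,\dots,2^L\}$ containing it. The pairs assigned to $v$ form a rectangle in the product of its halves. This rectangle is empty unless $\ell\in v$. Thus $\max_\ell\|V_\ell\|\le\sum_M\max_{|v|=2M}\Gamma_v$. There are at most $n/M$ intervals of length $2M$, so
\[
\E\max_{|v|=2M}\Gamma_v\le2(n/M)^{1/p}\gamma_p(M)+\omega\frac nM\sum_{k=1}^M2k\beta(k).
\]
Sum over $M$, using $\sum_{M\ge k}1/M\le2/k$.
\end{proof}

\begin{Lemma}\label{lem:chaos}
Let $\mathbf W=(W_1,\dots,W_N)$ be the weights given by Theorem~\ref{thm:sym} for the sequence $(i,X_i)_{i\le M}$, and let $\mathbf W'$ be an independent copy. Then $\gamma_p(M)\le C(p)\|\Nc_\Hc(\mathbf W,\mathbf W')\|_p$.
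\end{Lemma}

\begin{proof}
Put $\varphi_J(x)=\sum_{j\in J}\big(h(x,\zeta_j)-\int h(x,y)P(dy)\big)$. The sum over $I\times J$ equals $\sum_{i\in I}(\varphi_J(\xi_i)-\int\varphi_J\,dP)$. Given $\zeta$, apply \eqref{eq:sym} to the function $(i,x)\mapsto(\ind_I(i)\varphi_J(x))_{I,J}$ and to the $p$th power of the maximum norm.

The law of the Poisson sample $(W_c,\iota_c,Y_c)_{c\le N}$, where $\iota_c$ is the time coordinate, does not depend on this function. We may therefore take the sample independent of $\zeta$, condition on it, and apply \eqref{eq:sym} to $\zeta$. This gives
\[
\gamma_p(M)^p\le\E\max_{I,J}\Big\|\sum_{c\le N}\sum_{d\le N'}\eps_c\eps_d'W_cW_d'\,\ind_I(\iota_c)\ind_J(\iota_d')\,h(Y_c,Y_d')\Big\|^p .
\]
Condition on both Poisson samples and order them by their time coordinates. An interval is a difference of two initial segments, so two applications of L\'evy's inequality remove the maximum. Two applications of Kahane's inequality, the second in an $L^1$ space of vector-valued functions, replace the $p$th moment in the signs by the first. That first moment is at most $\Nc_\Hc(\mathbf W,\mathbf W')$.
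\end{proof}

Let $X\in\mathcal M_a$ and $p=1+a/2$. Lemmas~\ref{lem:theta} and \ref{lem:chaos}, together with \eqref{eq:scale}, give
\[
\gamma_p(M)\le C(a)(M/n)^{2/(1+a)}\Nc_\Hc(w_n,w_n).
\]
Since $2/(1+a)>1/p$, the sum in Lemma~\ref{lem:split} is at most $C(a)\Nc_\Hc(w_n,w_n)$. If $a<1$, then $n\Lambda_n\le C(a)n^{2-a}$. If $a\ge1$, then $n\Lambda_n\le C(a)\sum_iw_{n,i}^2$. Taking the same four points for all $i,j$ and using Khintchine's inequality, we have
\begin{equation}\label{eq:omega}
\omega\sum_i\lambda_i^2\le C\Nc_\Hc(\lambda,\lambda)
\end{equation}
for every $\lambda$. This proves the upper bound in Theorem~\ref{thm:deg}.

\subsubsection{Sequences made of runs}

As in the Markov chain examples of \cite{DMR94}, the extremal sequences hold a value for a long time. Consider i.i.d.\ words over $\X$, indexed by $t\in\mathbb Z$, with bounded lengths $L_t\ge1$. We call them \emph{runs}. Run $t$ is written on the positions $t,\dots,t+L_t-1$. Let $X_s$ be the letter written at $s$ by the earliest run that reaches $s$. This sequence is strictly stationary.

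Unless a run $t\le0$ reaches position $k$, the sequence $(X_s)_{s\ge k}$ agrees with the one computed from the runs $t\ge1$ alone. The latter is independent of $(X_s)_{s\le0}$. Hence
\begin{equation}\label{eq:runs}
\beta(k)\le2\sum_{d\ge k}\PP\{L_0>d\}.
\end{equation}
Let $E_t$ be the event that no earlier run reaches $t$. It depends only on the runs before $t$. On $E_t$, the whole of run $t$ appears in $X$.

Fix $M\ge1$ and define $\delta$ by $\delta^{1+a}(1+1/a)=1/4$. Give run $t$ an index $I_t$, uniform on $\{1,\dots,M\}$, an independent sign $\eps_t$, and the length $L_t=\lceil\delta w_{M,I_t}\rceil\le M$. Its letters are specified below. For integers $d\ge1$ we have $\PP\{L_0>d\}\le(\delta/d)^{1+a}$. Thus $X\in\mathcal M_a$ by \eqref{eq:runs}, and $\PP(E_t)\ge3/4$.

\begin{Lemma}\label{lem:runs}
For all vectors $z_1,\dots,z_M$ of a normed space,
\[
\E\Big\|\sum_{t=1}^M\ind_{E_t}\eps_tL_tz_{I_t}\Big\|\ge\frac\delta8\,\E\Big\|\sum_{i=1}^M\eps_iw_{M,i}z_i\Big\|.
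\]
\end{Lemma}

\begin{proof}
Put $\eta_t=\eps_tL_tz_{I_t}$ and $U_s=\sum_{t=1}^s\ind_{E_t}\eta_t$. Let $r=\lceil M/2\rceil$ and $\phi=\E\|\eta_1+\dots+\eta_r\|$. Let $\tau$ be the $r$th time $t\ge1$ at which $E_t$ occurs. It is finite almost surely, because $(E_t)$ is stationary and finitely dependent. Markov's inequality gives $\PP\{\tau>M\}\le1/2$.

The events $E_t$ are predictable. Therefore $(U_s)$ is a martingale, its successive selected increments are independent copies of $\eta_1$, and $\E\|U_\tau\|=\phi$. Given the runs up to time $M$, the vector $U_\tau-U_{\tau\wedge M}$ is a sum of at most $r$ such copies, and it vanishes if $\tau\le M$. Hence
\[
\phi\le\E\|U_{\tau\wedge M}\|+\phi\,\PP\{\tau>M\}\le\E\|U_M\|+\phi/2 .
\]
It follows that $\E\|U_M\|\ge\frac14\E\|\eta_1+\dots+\eta_M\|$. In the last sum, keep only the first occurrence of each index $i$. By the contraction principle this does not increase the expected norm. Each index occurs with probability at least $1/2$, so Jensen's inequality and a further contraction finish the proof.
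\end{proof}

\subsubsection{Lower bounds}

Let $V$ be a function of independent signs, and let $V^{\mathcal T}$ be obtained by reversing all the signs in a set $\mathcal T$. The \emph{odd part} $(V-V^{\mathcal T})/2$ has expected norm at most $\E\|V\|$. We use this conditionally on everything except the signs.

\smallskip
\emph{The linear part.} Take $M=\lceil n/2\rceil$ and points $x_i,x_i'$, $i\le M$. Let run $t$ repeat the letter $x_{I_t}$ if $\eps_t=1$, and $x_{I_t}'$ otherwise. Let $\mathcal T$ be the set of $t\in[1,M]$ for which $E_t$ occurs. These runs end by time $2M-1\le n$. The odd part of $\sum_{i\le n}(f(X_i)-\E f(X_i))$ is therefore
\[
\frac12\sum_{t=1}^M\ind_{E_t}\eps_tL_t\big(f(x_{I_t})-f(x_{I_t}')\big).
\]
Lemma~\ref{lem:runs} gives $D_n(\F,a)\ge\delta\Nc_\F(w_M)/16$. By \eqref{eq:scale}, this completes the proof of Theorem~\ref{thm:lin}.

\smallskip
\emph{The chaos.} Take $M=\lfloor(n+2)/4\rfloor$, so that $4M-2\le n\le5M$, and take points $x_i,x_i',y_i,y_i'$, $i\le M$. An additional fair coin decides whether run $t$ uses the pair $(x_{I_t},x_{I_t}')$ or the pair $(y_{I_t},y_{I_t}')$. As before, $\eps_t$ selects the letter within the pair. Let $\mathcal T$ consist of the runs $t\in[1,M]$ of the first kind for which $E_t$ occurs. Let $\mathcal T'$ consist of the runs $t'\in[2M,3M-1]$ of the second kind for which $E_{t'}$ occurs.

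With $\ell=2M-1$, these runs lie in $[1,\ell]$ and in $[\ell+1,n]$ respectively. Each term of $V_\ell$ depends on at most two signs, and $\square h_3=\square h$. Taking the odd part of $V_\ell$ for $\mathcal T$ and then for $\mathcal T'$ thus leaves
\[
\frac14\sum_{t\in\mathcal T}\sum_{t'\in\mathcal T'}\eps_t\eps_{t'}L_tL_{t'}\,\square h(x_{I_t},x_{I_t}';y_{I_{t'}},y_{I_{t'}}').
\]
Averaging over the additional coins removes the restrictions on the kind and produces a factor $1/4$. The families $(\ind_{E_t},I_t,\eps_t)$ of the two time windows are independent, since no run $t\le M$ reaches position $2M$. Applying Lemma~\ref{lem:runs} in each window and then \eqref{eq:scale}, we obtain
\[
D_n'(\Hc,a)\ge(\delta/32)^2\Nc_\Hc(w_M,w_M)\ge c(a)\Nc_\Hc(w_n,w_n).
\]

\smallskip
\emph{The boundary term.} For $n<4$ it is covered by \eqref{eq:omega}. For $n\ge4$, let $M=\lfloor n/4\rfloor$ and $\pi=n^{-1-a}/4$, and fix $x,x',y,y'$. With probability $\pi$, let a run be \emph{long}: it consists of $M$ copies of $x$ or of $x'$, followed by $M$ copies of $y$ or of $y'$. The two choices are made by independent signs. Otherwise the run is the single letter $x$. By \eqref{eq:runs}, $\beta(k)\le n^{-a}$ for $k<n$ and $\beta(k)=0$ for $k\ge n$, so $X\in\mathcal M_a$.

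For $1\le t\le M$, consider the event that run $t$ is the only long run starting in $(-n,n]$. These events are disjoint, and each has probability at least $\pi(1-2n\pi)\ge\pi/2$. On the $t$th event, the part of $V_{t+M-1}$ which is odd in both signs of run $t$ has norm $M^2\|\square h(x,x';y,y')\|/4$. Hence
\[
D_n'(\Hc,a)\ge\pi M^3\omega/8\ge c\,n^{2-a}\omega .
\]
This completes the proof of Theorem~\ref{thm:deg}. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $1_M$ denote the sequence of $M$ ones. If all lengths and weights are taken equal to $1$, the first two constructions above produce i.i.d.\ sequences, and Lemma~\ref{lem:runs} holds with $\delta=1$. Thus $D_n(\F,\infty)\ge c\Nc_\F(1_n)$ and $D_n'(\Hc,\infty)\ge c\Nc_\Hc(1_n,1_n)$.

Let $\Nc$ be $\Nc_\F$, or $\Nc_\Hc$ with one variable fixed. Repeating each pair of points $r$ times, and using the inequalities of Jensen and Khintchine, gives $\Nc(1_{rM})\ge c\sqrt r\,\Nc(1_M)$. Grouping the indices $n2^{-k-1}<i\le n2^{-k}$, we obtain for $a>1$
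\[
\Nc(w_n)\le\sum_{k\ge0}2^{(k+1)/(1+a)}\Nc(1_{\lfloor n2^{-k}\rfloor})\le C\sum_{k\ge0}2^{k/(1+a)-k/2}\Nc(1_n)\le C(a)\Nc(1_n).
\]
Theorems~\ref{thm:lin} and \ref{thm:deg}, with \eqref{eq:omega} for the boundary term, now give the upper bounds. The reverse inequalities hold because i.i.d.\ sequences belong to $\mathcal M_a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
By Proposition~\ref{prop:rad}(4),
\[
\Nc_\F(w_n)\le\sum_{i\le V}w_{n,i}+C\Big(V\sum_{i>V}w_{n,i}^2\Big)^{1/2}.
\]
For the lower bound, let $r=V-1$ and let $z_0,\dots,z_r$ be shattered. Take $x_i'=z_0$, and $x_i=z_d$ when $i\equiv d$ modulo $r$, $1\le d\le r$. Then
\[
\Nc_\F(w_n)\ge\frac12\sum_{d=1}^r\E\Big|\sum_{i\equiv d}\eps_iw_{n,i}\Big|\ge c\,r\Big(\sum_{1\le j\le n/r}w_{n,jr}^2\Big)^{1/2}.
\]
In each of the three cases, both bounds have the stated order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L2}]
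Let $\varphi(x)=\min(x^{-1/2},x^{-2})$, so that $\int_0^\infty\varphi=3$. Let $b$ be the maximum of $\varphi$ and of the functions $\beta(k)\varphi(\cdot/k)$, $1\le k<n$. It is $2$-regular and dominates the mixing coefficients of $X_1,\dots,X_n$. For $2^r\le k<2^{r+1}$ we have $\beta(k)\varphi(x/k)\le\beta(2^r)\varphi(x/2^{r+1})$. Hence
\[
\int_0^\infty b\le3+6\sum_{2^r<n}2^r\beta(2^r)\le12\Lambda_n .
\]
By \eqref{eq:tail}, $\E W^2=\int_0^\infty2x\,\PP\{W>x\}\,dx\le C\Lambda_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:en}]
By right-continuity we may restrict $s$ to the rationals. Let $\Hc=\{h_s:s\in\mathbb Q\}$, so that $\omega\le2$. For any real coefficients,
\[
\E\Big(\sum_{i,j}c_{ij}\eps_i\eps_j'\Big)^4\le9\Big(\sum_{i,j}c_{ij}^2\Big)^2 .
\]
If the pairs $(i,j)$ are ordered by the value of $g(x_i,y_j)$, the sums $\sum_{i,j}\eps_i\eps_j'\lambda_i\lambda_j'h_s(x_i,y_j)$ become partial sums. Proposition~\ref{prop:real}(2), applied to each of the four terms of $\square h_s$, gives $\Nc_\Hc(\lambda,\lambda')\le C|\lambda|_2|\lambda'|_2$. Lemma~\ref{lem:chaos}, with the weights of Corollary~\ref{cor:L2}, yields $\gamma_2(M)\le CM\Lambda_n$ for $M<n$. Then Lemma~\ref{lem:split} gives $\E\max_\ell\|V_\ell\|\le Cn\Lambda_n$. Centering costs a factor $2$, which proves the bound on $R_n$.

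Put $f_s(x)=\int h_s(x,y)P(dy)$. By Jensen's inequality in $y$ and L\'evy's inequality,
\[
\E\sup_s\Big|\sum_c\eps_c\lambda_cf_s(x_c)\Big|\le2|\lambda|_2 .
\]
Apply Corollary~\ref{cor:L2} to $(i,X_i)$, and then L\'evy's inequality in the time coordinate. We obtain
\[
\E\max_{\ell\le n}\sup_s\Big|\sum_{i\le \ell}\big(f_s(X_i)-\E f_s(X_i)\big)\Big|\le4\,\E\Big(\sum_{c\le N}W_c^2\Big)^{1/2}\le C\sqrt{n\Lambda_n}.
\]
The same bound holds for the other marginal of $h_s$. By Hoeffding's decomposition, $\E\sup|e_n-R_n|\le C\sqrt{\Lambda_n}$. Since $\Lambda_n\le n$, the bound on $e_n$ follows.
\end{proof}

\appendix
\section{Facts on mixing sequences and random signs}

We list here the known results used above.

\begin{Theorem}[Maximal coupling; \cite{Gol,Ber}, see also Chapter~5 of \cite{Rio17}]\label{thm:coupling}
Let $\xi$ and $\zeta=(\zeta_1,\dots,\zeta_M)$ be random elements of Polish spaces. On an extension of the probability space there exists $\zeta^*$, independent of $\xi$ and distributed as $\zeta$, such that for every $1\le k\le M$,
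\[
\PP\{\zeta_t\ne\zeta_t^*\text{ for some }t\ge k\}=\beta\big(\xi,(\zeta_k,\dots,\zeta_M)\big).
\]
\end{Theorem}

The first three parts of the next proposition are in Chapters~2 and 4 of \cite{LT}. The last combines Corollary~2.2.8 and Theorem~2.6.4 of \cite{vdVW}.

\begin{Proposition}\label{prop:rad}
Let $z_1,\dots,z_r$ belong to a normed space, let $S_k=\sum_{i\le k}\eps_iz_i$, and let $1\le p<\infty$.
\begin{enumerate}
\item (Contraction) $\E\|\sum_i\eps_i\lambda_iz_i\|\le\max_i|\lambda_i|\,\E\|S_r\|$.
\item (L\'evy) $\E\max_k\|S_k\|^p\le2\,\E\|S_r\|^p$.
\item (Khintchine, Kahane) $(\E\|S_r\|^p)^{1/p}\le C(p)\,\E\|S_r\|$.
\item If a class $\mathcal C$ of sets has VC dimension $V\ge1$, then $\E\sup_{A\in\mathcal C}|\sum_i\eps_i\lambda_i\ind_A(x_i)|\le C\sqrt V\,|\lambda|_2$ for all points $x_i$ and real numbers $\lambda_i$, with an absolute constant $C$.
\end{enumerate}
\end{Proposition}

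\begin{Proposition}\label{prop:real}
Let $\eta_1,\dots,\eta_r$ be real random variables.
\begin{enumerate}
\item (Marcinkiewicz--Zygmund) If they are independent and centered, and $\rho\ge2$, then $\|\sum_i\eta_i\|_\rho^2\le C(\rho)\sum_i\|\eta_i\|_\rho^2$.
\item (M\'oricz \cite{Mor}) Suppose that $\E(\eta_i+\dots+\eta_j)^4\le(u_i+\dots+u_j)^2$ for all $i\le j$, with nonnegative numbers $u_i$. Then $\E\max_k(\eta_1+\dots+\eta_k)^4\le C(u_1+\dots+u_r)^2$, with an absolute constant $C$.
\end{enumerate}
\end{Proposition}

\end{document}
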